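# Which Compatibility Graphs Make the CD Index Easy to Manipulate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang introduced the problem of merging compatible papers so that at least $\ell$ of the resulting papers have consolidation-disruption index (CD index) at least $d$. We determine its complexity on every hereditary class of compatibility graphs, with and without a bound on the number of merges, for every fixed rational $d\in(0,1]$ and every fixed $\ell$, except for $d=\ell=1$. In each case there is an explicit $c\in\{1,2,3\}$ with the following property. The problem is polynomial-time solvable if deleting boundedly many vertices turns each graph of the class into disjoint cliques of size at most $c$. Otherwise it is NP-hard, even on acyclic citation digraphs. In particular, giving two papers index 1 is NP-hard when compatibility components have at most three papers. This answers an open question of Yang. It also shows that, unless P = NP, the XP bound he states for components of constant size fails beyond size two. For size two and $d=1$, we prove that the problem is in XP and W[SAT]-hard with respect to $\ell$.

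> *Two's company, three's a crowd.* (English proverb)

## 1. Introduction

Citation statistics influence decisions about researchers, and researchers have some control over the data behind them. A familiar example is the option to merge entries of an online profile. The CD index of Funk and Owen-Smith [3] is sensitive to this operation. It rewards a paper when later work cites it without citing its references, so a merge can change the index of a paper that takes no part in it.

Yang [10] began the complexity analysis of such manipulation. In CD-Mani-Merge, a scholar performs at most $\beta$ merges, each on a clique of a *compatibility graph*, and wants $\ell$ papers of index at least $d$. In CD-Mani-Merge$^\infty$ there is no budget. Both problems are NP-hard in general. On the positive side, Yang states that for $d=1$ both are in XP with respect to $\ell$ when the compatibility graph has components of constant size [10, Thm. 6 and Cor. 2]. He asks for the complexity of CD-Mani-Merge$^\infty$ for $d=1$ with such components, with an acyclic citation digraph, or with both [10, Open Question 1].

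We ask how far tractability can be pushed by restricting the compatibility graph. Our contributions are the following.

1. Outside the case $d=\ell=1$, we prove a dichotomy between P and NP-hardness over all hereditary classes of compatibility graphs (Theorem 1). The polynomial classes are those within boundedly many vertex deletions of disjoint cliques of size at most $c$, where $c$ is given in Table 1.

2. We answer Yang's question. For $d=1$ and acyclic citation digraphs, CD-Mani-Merge$^\infty$ is NP-hard already for $\ell=2$ and components of at most three papers (Theorem 2). Thus [10, Thm. 6 and Cor. 2] are false as stated unless P = NP. We prove that they do hold for components of at most two papers (Theorem 6). There the problem is W[SAT]-hard with respect to $\ell$ (Theorem 5). Previously, W[1]-hardness was known, and only with a budget [10, Thm. 3].

3. For $d<1$ and components of at most two papers, CD-Mani-Merge$^\infty$ is polynomial-time solvable when $\ell=1$ (Theorem 9). So the value $\ell=2$ in the hardness result [10, Thm. 2] cannot be lowered unless P = NP.

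**Table 1.** The critical clique size $c$.

| Threshold | Number $\ell$ of papers | CD-Mani-Merge | CD-Mani-Merge$^\infty$ |
|---|---|:-:|:-:|
| $d<1$ | $\ell=1$ | 1 | 2 |
| $d<1$ | fixed $\ell\ge2$ | 1 | 1 |
| $d=1$ | $\ell=2$ | 2 | 3 |
| $d=1$ | fixed $\ell\ge3$ | 2 | 2 |
| $d\le1$ | part of the input | 1 | 1 |

Section 2 reviews earlier work, and Sections 3 and 4 give definitions and common tools. Sections 5 and 6 treat $d=1$ and $d<1$. Section 7 assembles the dichotomy, and Section 8 concludes.

## 2. Related Works

Manipulation by merging was studied for the h-index by de Keijzer and Apt [8]. Van Bevern et al. [1] introduced compatibility graphs. They showed that components of constant size make h-index manipulation easy under two ways of counting citations, while a third way is NP-hard with components of size two. Pavlou and Elkind [9] considered the g-index and the i10-index.

The closest work is Yang's [10]. We use his model. We also borrow his device of disqualifying papers by making them cite a dummy paper that has other citers.

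Our classification follows the plan of Jansen and Marx [6] for subgraph problems: a Ramsey argument leaves a few minimal classes, and each is proved hard. The case $c=2$ of Lemma 2 is theirs. The pruning procedure in Theorem 6(ii) is the standard one for max-closed constraints, due to Jeavons and Cooper [7].

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$. For parameterized complexity, see [2].

### 3.1. Merging and the CD Index

The vertices of a *citation digraph* $D$ are papers, and an arc $(u,x)$ means that $u$ cites $x$. Let $N=|V(D)|$. A partition $\mathcal P$ of a set $W\subseteq V(D)$ describes which papers are merged. Its *merges* are its parts of size at least two. When computing indices, we treat each paper outside $W$ as a further singleton part. A part $P$ *cites* a part $Q\neq P$ if some paper of $P$ cites some paper of $Q$.

For a part $T$, let $X(T)$ be the union of the parts cited by $T$. Among the parts outside $X(T)\cup T$, let

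- $n_F$ count those that cite $T$ and nothing in $X(T)$,
- $n_B$ count those that cite $T$ and something in $X(T)$,
- $n_R$ count those that cite something in $X(T)$ but not $T$.

The *CD index* of $T$ is $(n_F-n_B)/(n_F+n_B+n_R)$. If the denominator is zero, the index is undefined and meets no threshold. This agrees with Definitions 1 and 2 of [10]. In particular, a part that both cites and is cited by $T$ counts as a reference of $T$.

The index equals 1 exactly when $n_B=n_R=0<n_F$, which gives the following.

**Lemma 1.** *A part $T$ has CD index 1 if and only if*

- (C1) *every paper that cites a paper of $X(T)$ lies in $X(T)\cup T$, and*
- (C2) *some paper outside $X(T)\cup T$ cites a paper of $T$.*

### 3.2. Hereditary Classes

A graph class is *hereditary* if it is closed under induced subgraphs. We write $P_3$ for the path on three vertices and $nF$ for $n$ disjoint copies of $F$. Let $\delta_c(G)$ be the least number of vertices whose deletion turns $G$ into a disjoint union of cliques of size at most $c$. Thus $\delta_1$ is the vertex cover number.

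**Lemma 2.** *If $\delta_c$ is unbounded on a hereditary class $\mathcal H$, then $\mathcal H$ contains all complete graphs, all complete bipartite graphs, all graphs $nP_3$, or all graphs $nK_{c+1}$.*

*Proof.* Deleting a maximal family of vertex-disjoint induced copies of $P_3$ and $K_{c+1}$ leaves disjoint cliques of size at most $c$. So for some $F\in\{P_3,K_{c+1}\}$, graphs in $\mathcal H$ contain arbitrarily many vertex-disjoint induced copies of $F$.

Order the copies, identify each with $F$, and color each pair of copies by the pattern of edges from the earlier to the later one. Ramsey's theorem gives, for each $n$, a family of $2n$ copies with a single pattern. If the pattern is empty, then $nF\in\mathcal H$. Otherwise, the first $n$ and the last $n$ copies yield a $K_{n,n}$ subgraph.

One of these outcomes occurs for infinitely many $n$. In the second case, Ramsey's theorem applied to both sides gives arbitrarily large cliques or arbitrarily large induced balanced bicliques. ∎

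### 3.3. Source Problems for Reductions

We use the NP-hard problems 3-SAT, Clique, Independent Set, Vertex Cover, and Set Splitting [4]. The last asks whether a set $U$ can be split into two sets that both meet every member of a given family $\mathcal F$. Instances of the graph problems are written $(G,\kappa)$ with $G=(V,E)$ and $\kappa\le|V|$. For Clique we put $\mu=\binom\kappa2$ and assume $\kappa\ge2$ and $|E|\ge\mu$.

Weighted Formula Satisfiability asks whether a Boolean formula has a satisfying assignment with exactly $\kappa$ true variables. It is NP-hard. With parameter $\kappa$ it is complete for W[SAT], a class that contains every W[$t$] [2].

## 4. The Manipulation Problems

Throughout, $d\in(0,1]$ is a fixed rational number. A partition *complies* with a graph if all its parts are cliques.

> **CD-Mani-Merge**
>
> **Given:** A citation digraph $D$, a set $W\subseteq V(D)$, a compatibility graph $H$ on $W$, and integers $\ell\ge1$ and $\beta\ge0$.
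>
> **Question:** Does some partition of $W$ comply with $H$, have at most $\beta$ merges, and have at least $\ell$ parts of CD index at least $d$?

Our $H$ is the graph $H[W]$ of [10]. CD-Mani-Merge$^\infty$ is the special case $\beta=|W|$, so its hardness results carry over to CD-Mani-Merge.

**Theorem 1.** *Choose an entry $c$ of Table 1, and restrict the corresponding problem to compatibility graphs from a hereditary class $\mathcal H$. If $\delta_c$ is bounded on $\mathcal H$, the problem is polynomial-time solvable. Otherwise it is NP-hard, even if the citation digraph is acyclic.*

The proof is completed in Section 7. We first introduce one tool for the reductions and one for the algorithms.

**Schemes.** A *scheme* over a finite index set $I$ consists of an acyclic citation digraph $D_0$, a compatibility graph $H_0$ on a set $W_0\subseteq V(D_0)$, and a *type* $\tau(u)\subseteq I$ for each paper $u$. Papers outside $W_0$ are *rigid*. Informally, $i\in\tau(u)$ means that the $i$th target paper cites $u$.

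Given a partition of $W_0$, the *label* of a part is the union of the types of its papers. We write $\lambda(u)$ for the label of the part containing $u$. Let $\mathrm{cost}_i$ be the number of parts, rigid singletons included, whose label lacks $i$ and which cite a part whose label contains $i$. The partition *respects* $i$ if $\mathrm{cost}_i=0$. Equivalently, $i\in\lambda(x)$ implies $i\in\lambda(u)$ for every arc $(u,x)$. An index that occurs in no type is always respected.

**Seeds.** Let $k$ and $c$ be constants. Suppose that deleting a set $Z$ of at most $k$ vertices from $H$ leaves components of size at most $c$. We can find $Z$ by brute force, and $H$ has at most $2^{k+c}N$ cliques.

A *seed* specifies the parts of a solution that meet $Z$, together with $\ell$ distinct parts $T_1,\dots,T_\ell$ that are to reach the threshold. There are $N^{O(\ell)}$ seeds, and our algorithms try them all. A paper of $W$ in no specified part is *free*, and all other papers are *settled*. The components of the subgraph of $H$ induced by the free papers are the *blocks*. Given a seed, it remains to partition each block.

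## 5. Merging with Threshold One

We first turn schemes into instances.

**Lemma 3.** *Let $d=1$. From a scheme over $I$, one can construct in polynomial time an acyclic citation digraph $D$ and a set $W=W_0\cup\{v_i,a_i: i\in I\}$ with the following properties.*

(a) *Let $H$ be the disjoint union of $H_0$ and the edges $\{v_i,a_i\}$. Then $(D,W,H,\ell)$ is a Yes-instance of CD-Mani-Merge$^\infty$ if and only if some partition complying with $H_0$ respects at least $\ell$ indices. For $\ell=|I|$, the equivalence persists with budgets $\beta+\ell$ and $\beta$, respectively.*

(b) *Let $\ell=|I|$ and let $H_0$ be complete bipartite. Then the first equivalence also holds for the complete bipartite graph $H$ obtained by adding all $v_i$ to one side and all $a_i$ to the other.*

*Proof.* Add to $D_0$ two papers $y,y'$ and, for each $i\in I$, papers $v_i,a_i,z_i,b_i,b_i',b_i''$. The new citations are as follows.

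- $v_i$ cites every $u\in V(D_0)$ with $i\in\tau(u)$.
- $v_i$ cites $a_j$ and $z_j$ for all $j\ne i$, and $z_i$ cites $a_i$.
- $v_i$ cites $b_i$ and $b_i'$, and $a_i$ cites $b_i$ and $b_i''$. Both $b_i'$ and $b_i''$ cite $b_i$.
- Every paper of $W_0\cup\{y'\}$ cites $y$.

A topological ordering lists the papers $v_i$, then $z_i$, then $a_i$, then $b_i'$ and $b_i''$, then $b_i$, then $D_0$, $y'$, and $y$. Put $T_i=\{v_i,a_i\}$.

(⇒) Let $T\subseteq W$ be a part of index 1. It avoids $W_0$, since otherwise $y'$ violates (C1). If it meets $T_i$, then $b_i\in X(T)$, so (C1) gives $b_i',b_i''\in X(T)$. These two papers are cited only by $v_i$ and $a_i$, respectively, so $T\supseteq T_i$. As $T_i$ is a maximal clique of $H$, we get $T=T_i$.

No part meets both $W_0$ and $W\setminus W_0$. In (a) this follows from the definition of $H$, and in (b) it holds because all $T_i$ are parts. Hence, for each $T_i$ of index 1,
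$$X(T_i)\cap V(D_0)=\{u\in V(D_0): i\in\lambda(u)\}.$$
By (C1), the induced partition of $W_0$ respects $i$. If $\ell=|I|$, exactly $\ell$ merges lie outside $W_0$.

(⇐) Extend the partition of $W_0$ by all parts $T_j$. Then
$$X(T_i)=\{u\in V(D_0): i\in\lambda(u)\}\cup\{b_i,b_i',b_i''\}\cup\bigcup_{j\ne i}(T_j\cup\{z_j\}).$$
Every new paper that cites a paper of this set lies in $X(T_i)\cup T_i$. If $i$ is respected, the same holds for the papers of $D_0$. This gives (C1), and $z_i$ gives (C2). ∎

Although $D$ is acyclic, the merged papers $T_i$ cite one another. The same happens when two journal papers cite each other's conference versions and the versions are then merged. It allows papers of index 1 to share references, which the next reduction exploits.

**Theorem 2.** *For $d=1$, CD-Mani-Merge$^\infty$ is NP-hard on acyclic citation digraphs in each of the following cases:*

(i) *$\ell\ge2$ is fixed and the components of $H$ are paths on at most three vertices;*

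(ii) *$\ell\ge2$ is fixed and the components of $H$ are cliques of size at most four;*

(iii) *$\ell\ge3$ is fixed and the components of $H$ are cliques of size at most three.*

*Proof.* We reduce from 3-SAT through a scheme over $[\ell]$ and Lemma 3(a). We first describe case (i). There is a rigid paper $r$ of type $\{1,2\}$.

**Clause gadgets.** Each clause has its own papers $o_1,o_2,o_3,e,e'$ of type $\{2\}$ and $m_1,m_2,m_3$ of type $\{1\}$. The *output* $o_j$ represents the $j$th literal. The graph $H_0$ contains the paths
$$o_1-m_1-e,\qquad e'-m_2,\qquad o_2-m_3-o_3 .$$
The paper $m_1$ cites $r$, $e'$ cites $e$, and $m_3$ cites $m_2$.

**Conflict gadgets.** For each pair $o,o'$ of outputs representing complementary literals, create $p,p'$ of type $\{2\}$ and $m$ of type $\{1\}$. They form a path $p-m-p'$ in $H_0$. The paper $p$ cites $o$, and $p'$ cites $o'$.

In cases (ii) and (iii), complete every three-vertex path to a triangle, and change each conflict gadget as follows.

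- In (ii), add a paper $g$ of type $\emptyset$, adjacent to $p,p',m$. It cites a new rigid paper of type $\{2\}$ and is cited by another new rigid paper of type $\{2\}$.
- In (iii), give $p'$ type $\{2,3\}$, and let a new rigid paper of type $\{1,2\}$ cite $p$.

All three digraphs are acyclic. Call a paper *active* if its label contains 1 and 2.

(⇒) Given a satisfying assignment, choose a true literal in each clause. If it is the first, merge $\{o_1,m_1\}$. If it is the $j$th with $j>1$, merge $\{m_1,e\}$, $\{e',m_2\}$, and $\{m_3,o_j\}$. Exactly the chosen outputs are active, so no conflict gadget has both $o$ and $o'$ active.

In each conflict gadget, merge $m$ with $p$ if $o$ is active, and with $p'$ otherwise. In (ii), merge $g$ with the remaining one of $p,p'$. Now $\lambda(x)\subseteq\lambda(u)$ for every arc $(u,x)$, so all indices are respected.

(⇐) Suppose all indices are respected. Then every citer of an active paper is active. In a clause gadget $m_1$ is active, so $o_1$ or $e$ is active. If $e$ is active, then so are $e'$, $m_2$, $m_3$, and one of $o_2,o_3$. Thus every clause has an active output.

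Suppose two complementary outputs are active. Then $p$ and $p'$ are active in their conflict gadget, so both lie in the part of $m$. In (i), that part is not a clique. In (ii), $g$ has label $\emptyset$ or $\{1,2\}$, whereas its two arcs force the label $\{2\}$. In (iii), $3\in\lambda(p)$, but the rigid citer of $p$ lacks 3. So the literals of the active outputs can all be made true. ∎

Case (i) contradicts [10, Thm. 6 and Cor. 2] unless P = NP. After choosing the targets, the algorithm given there partitions each remaining component separately, using the citations inside that component. However, merging a paper $x$ with a reference of a target makes $x$ part of a reference. This constrains the citers of $x$ in all other components.

With a budget, triangles already suffice for $\ell=2$.

**Theorem 3.** *For $d=1$ and fixed $\ell\ge2$, CD-Mani-Merge is NP-hard, even if the citation digraph is acyclic and the components of $H$ are cliques of size at most three.*

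*Proof.* We reduce from Vertex Cover through a scheme over $[\ell]$ and Lemma 3(a). For each $w\in V$, the graph $H_0$ has an edge $\{p_w,m_w\}$. For each $e=\{w,w'\}\in E$, it has a triangle $\{m_e,o_{e,w},o_{e,w'}\}$. All $m_w$ and $m_e$ have type $\{1\}$, and the other papers have type $\{2\}$. Each $m_e$ cites a rigid paper of type $\{1,2\}$, and $p_w$ cites every $o_{e,w}$. We allow $|E|+\kappa$ merges in the scheme.

(⇒) Given a vertex cover $C$ of size at most $\kappa$, merge $\{p_w,m_w\}$ for all $w\in C$. For each edge $e$, merge $\{m_e,o_{e,w}\}$ for one $w\in e\cap C$. All indices are respected.

(⇐) To respect 2, each $m_e$ must share a part with some $o_{e,w}$. To respect 1, the pair $\{p_w,m_w\}$ must then be merged. The triangles use $|E|$ merges, so the merged pairs give a vertex cover of size at most $\kappa$. ∎

We turn to the two dense classes of Lemma 2.

**Theorem 4.** *For $d=1$ and fixed $\ell\ge2$, CD-Mani-Merge$^\infty$ is NP-hard on acyclic citation digraphs, both when $H$ is complete bipartite and when $H$ is complete.*

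*Proof.* **Complete bipartite graphs.** We reduce from Clique through a scheme over $[\ell]$ and Lemma 3(b). One side of $H_0$ is $V\cup E$, where vertices have type $\{1\}$ and edges have type $\emptyset$. The other side has $|E|-\mu$ papers of type $\{1\}$ and $\mu+\kappa$ papers of type $\{1,2\}$. Each vertex cites its incident edges, and each edge cites a rigid paper of type $\{1\}$.

(⇒) Match the vertices and edges of a $\kappa$-clique to the papers of type $\{1,2\}$. Match the other edges to the remaining papers of that side. All indices are respected.

(⇐) Since 1 is respected, every edge is matched. So at least $\mu$ edges have 2 in their label, and therefore at most $\kappa$ vertices do. Since 2 is respected, these vertices include all endpoints of these edges. They form a $\kappa$-clique.

**Complete graphs.** We reduce directly from Set Splitting. The papers are the elements of $U$, the members of $\mathcal F$, and $r,v_1,v_2,a_1,a_2,z_1,z_2$.

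- Each element cites the sets that contain it.
- Every paper of $U\cup\mathcal F\cup\{v_1,v_2,a_1,a_2\}$ cites $r$.
- For $\{i,j\}=\{1,2\}$, the paper $v_i$ cites $a_j$ and $z_j$, and $z_i$ cites $a_i$.

Add $\ell-2$ dummy papers, each with one private citer. The digraph is acyclic. Let $W$ consist of $U\cup\{v_1,v_2,a_1,a_2\}$ and the dummies.

(⇒) Given a splitting $(U_1,U_2)$, put $T_i=U_i\cup\{v_i,a_i\}$. For $\{i,j\}=\{1,2\}$ we have $X(T_i)=\mathcal F\cup T_j\cup\{r,z_j\}$. Condition (C1) holds, and $z_i$ gives (C2). The unmerged dummies also have index 1.

(⇐) At least two parts of index 1 contain a paper other than a dummy, and hence cite $r$. By (C1), each of them cites every member of $\mathcal F$. So each contains an element of every set. As the two parts are disjoint, a splitting exists. ∎

For components of size two, hardness appears once $\ell$ belongs to the input.

**Theorem 5.** *For $d=1$, CD-Mani-Merge$^\infty$ is NP-hard, and W[SAT]-hard with respect to $\ell$, even if the citation digraph is acyclic and the components of $H$ have at most two papers.*

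*Proof.* Let $(\Phi,\kappa)$ be an instance of Weighted Formula Satisfiability with variable set $U$, where $|U|\ge2$ and $\kappa\ge1$. Put $I=\{0\}\cup([\kappa]\times U)$ and $\ell=\kappa+1$. A *selection* consists of one index from each *group* $\{j\}\times U$.

We build a monotone formula $\Psi$ whose variables are the indices in $[\kappa]\times U$. Push the negations of $\neg\Phi$ to the variables. Replace each literal $x$ by $\bigvee_j(j,x)$ and each literal $\neg x$ by $\bigwedge_j\bigvee_{x'\ne x}(j,x')$. Take the disjunction of the result with all terms $(j,x)\wedge(j',x)$ for $j\ne j'$. A selection falsifies $\Psi$ exactly when it names $\kappa$ distinct variables and setting just these to true satisfies $\Phi$.

Use series composition for $\wedge$ and parallel composition for $\vee$ to turn $\Psi$ into a directed network with source $s$ and sink $t$. Its arcs are colored by indices. A selection $S$ satisfies $\Psi$ exactly when some $s$–$t$ path has all its colors in $S$.

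**The scheme.** An *$i$-port* is a paper of type $I\setminus\{i\}$. The graph $H_0$ is a matching whose edges we call *switches*. There is a rigid paper $r$ of type $I$, and a rigid $i$-port $r_i$ for each $i\in I$.

- Each node $w$ of the network has a switch consisting of a 0-port $p_w$ and a paper of type $I$. The paper $p_s$ cites $r$, and $r_0$ cites $p_t$.
- Each arc $e=(w,w')$ of color $i$ has switches $\{f_e,g_e\}$ and $\{f'_e,g'_e\}$, with 0-ports $f_e,f'_e$ and $i$-ports $g_e,g'_e$. The paper $f_e$ cites $p_w$, $g'_e$ cites $g_e$, and $p_{w'}$ cites $f'_e$.
- Each pair $\{i,i'\}$ within a group has a switch consisting of an $i$-port that cites $r$ and an $i'$-port that is cited by $r_{i'}$.

The digraph is acyclic. A port in a switch has label $I$ exactly when the switch is merged. Every citation leads from an $i$-port to an $i$-port or to $r$. It therefore matters only for index $i$, for which it requires the citer to have label $I$ whenever the cited paper does. We show that some selection falsifies $\Psi$ if and only if $\ell$ indices can be respected. Lemma 3(a) then completes the reduction.

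(⇒) Let $S$ falsify $\Psi$, and let $R$ be the set of nodes reachable from $s$ using colors in $S$. Then $t\notin R$. Merge the switches of the nodes in $R$. For each arc $e$ with tail in $R$, merge $\{f_e,g_e\}$, and also merge $\{f'_e,g'_e\}$ if the color of $e$ is in $S$. Merge a switch of the third kind exactly when its port citing $r$ is an $i$-port with $i\in S$. All indices in $S\cup\{0\}$ are respected.

(⇐) The switches of the third kind allow at most one respected index per group. So the respected indices are 0 and a selection $S$. The switch of $s$ is merged. If the switch of $w$ is merged and $e=(w,w')$ has its color in $S$, then both switches of $e$ and the switch of $w'$ are merged. The switch of $t$ is not merged, because $r_0$ cites $p_t$. Hence $S$ falsifies $\Psi$. ∎

The first two parts of the next theorem match these lower bounds. The third shows that the hardness in Theorem 2 depends on mutual citations between the targets.

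**Theorem 6.** *Let $d=1$.*

(i) *If $\delta_2(H)$ is bounded by a constant, CD-Mani-Merge can be solved in time $N^{O(\ell)}$.*

(ii) *If $\delta_3(H)$ is bounded by a constant and $\ell=2$, CD-Mani-Merge$^\infty$ is polynomial-time solvable.*

(iii) *If the components of $H$ have constant size, one can decide in time $N^{O(\ell)}$ whether CD-Mani-Merge has a solution in which no two of the $\ell$ parts of index 1 cite each other mutually. In particular, the case $\ell=1$ is polynomial-time solvable for such $H$.*

*Proof.* Fix a seed. For each $i\in[\ell]$, also guess a paper $z_i\notin T_i$ that cites a paper of $T_i$. Let $\tau(u)$ be the set of all $i$ such that $u\notin T_i$ and a paper of $T_i$ cites $u$. Define labels as for schemes. Then $u\in X(T_i)$ if and only if $i\in\lambda(u)$. By Lemma 1, we seek partitions of the blocks such that

- (A) $i\in\lambda(x)$ implies $i\in\lambda(u)$, for every $i$ and every arc $(u,x)$ with $u\notin T_i$;
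- (B) $i\notin\lambda(z_i)$ for every $i$.

The labels of settled papers are known. Start with $\varphi(u)=\lambda(u)$ for settled $u$ and $\varphi(u)=\tau(u)$ for free $u$. As long as a free paper $u$ cites a paper $x$ with $\varphi(x)\not\subseteq\varphi(u)$, add $\varphi(x)$ to $\varphi(u)$. By (A), every solution satisfies $\lambda\supseteq\varphi$ pointwise.

A free paper with $\varphi(u)=\emptyset$ has empty type and cites only papers $x$ with $\varphi(x)=\emptyset$. Splitting all such papers off as singletons empties their labels and changes no other label. It preserves (A) and (B) and adds no merge. We therefore settle them as singletons and recompute the blocks. From now on, $\varphi(u)\ne\emptyset$ for every free $u$.

(i) Blocks have at most two papers. Give each block of size two a Boolean variable saying whether it is merged. Each statement $i\in\lambda(u)$ is a constant or one of these variables. So (A) and (B) form a Horn formula. If it is satisfiable, unit propagation finds its least model, which has the fewest merges. We compare the total number of merges with $\beta$.

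(ii) Blocks are cliques of size at most three. For a block $K$, let $L_K$ be the set of labelings $\lambda\supseteq\varphi$ of $K$ that arise from partitions of $K$.

**Claim.** *$L_K$ is closed under pointwise union.*

*Proof of the claim.* Take two partitions with labelings in $L_K$. If one refines the other, the union is the labeling of the coarser one. Otherwise $K=\{u,v,w\}$, and the partitions are $\{\{u,v\},\{w\}\}$ and $\{\{u,w\},\{v\}\}$. Since $v$ and $w$ each occur as a singleton, their types are nonempty.

Put $A=\tau(u)\cup\tau(v)$ and $B=\tau(u)\cup\tau(w)$. The union labels $(u,v,w)$ by $(A\cup B,A,B)$. Both $A$ and $B$ are subsets of $\{1,2\}$ containing $\varphi(u)\ne\emptyset$, so they are comparable, say $A\subseteq B$. If $A=B$, the union arises by merging all of $K$. Otherwise $|A|=1$, so $A=\tau(v)$, and the union is the labeling of the second partition. ∎

We prune the lists $L_K$, keeping them closed under union and never removing a labeling used by a solution. If a list is empty, reject the guess. Otherwise, let $\lambda^*$ use the largest labeling in each list. If $\lambda^*$ satisfies (A) and (B), accept.

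If $\lambda^*$ violates (A) for $i$ and $(u,x)$, then no solution has $i\in\lambda(u)$, so none has $i\in\lambda(x)$. If it violates (B) for $i$, the same conclusion holds with $x=z_i$. Reject the guess if $x$ is settled. Otherwise, remove all labelings with $i\in\lambda(x)$ from the list of the block of $x$, and repeat. That list shrinks and stays closed under union, so there are $O(N)$ rounds.

(iii) Consider only seeds in which no two parts $T_i,T_j$ cite each other mutually. Suppose a label in a solution contains distinct $i$ and $j$. Then $T_i$ and $T_j$ cite a common part, and (C1) gives $T_j\subseteq X(T_i)$ and $T_i\subseteq X(T_j)$, a contradiction. So all labels have size at most one, and $\lambda=\varphi$ on the free papers.

In each block, choose a complying partition with labeling $\varphi$ and the fewest merges, rejecting the guess if none exists. Conditions (A) and (B) depend only on the labeling, so it suffices to test this one choice. ∎

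## 6. Merging with Thresholds Below One

In this section $d=p/q$ with integers $0<p<q$. A target can now tolerate a prescribed cost.

**Lemma 4.** *Given a scheme over $[\ell]$ and integers $0\le\rho_i\le|V(D_0)|$, one can construct in polynomial time an acyclic citation digraph $D$ and a set $W=W_0\cup\{v_1,\dots,v_\ell\}$ with the following property. A partition of $W$ has $\ell$ parts of index at least $d$ if and only if every $v_i$ is a singleton and $\mathrm{cost}_i\le\rho_i$ for all $i$.*

*Proof.* Let $M=|V(D_0)|+\ell$. Add to $D_0$ a paper $b$ and papers $v_i,b_i$ for $i\in[\ell]$. Let $v_i$ cite $b$, $b_i$, and every $u$ with $i\in\tau(u)$. For each $i$, add $pM$ papers citing only $v_i$, and $(q-p)M-\rho_i-(\ell-1)$ papers citing only $b_i$. Let $N'$ be the number of papers so far. Finally, add a paper $y$ cited by all of $W_0$, and $qN'$ papers citing only $y$. The digraph is acyclic.

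A part meeting $W_0$ has $n_F\le N'$ and $n_R\ge qN'$, so its index is at most $1/(q+1)<d$. Hence $\ell$ successful parts must be the singletons $\{v_i\}$. When these are all parts, $v_i$ has
$$n_F=pM,\qquad n_B=0,\qquad n_R=(q-p)M-\rho_i+\mathrm{cost}_i .$$
Here the other $\ell-1$ papers $v_j$ count towards $n_R$ because they cite $b$. The index is at least $p/q$ exactly when $\mathrm{cost}_i\le\rho_i$. ∎

In applications we add the papers $v_i$ to $H_0$ as isolated vertices, or to one side when $H_0$ is complete bipartite. Unused indices get $\rho_i=0$.

Parts (i) and (ii) of the next theorem are stated in [10, Thms. 1 and 2] for $\ell=1$ and $\ell=2$. We include them because one reduction gives all three parts.

**Theorem 7.** *For $d<1$, the following problems are NP-hard on acyclic citation digraphs:*

(i) *CD-Mani-Merge with fixed $\ell\ge1$ and components of $H$ of size at most two;*

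(ii) *CD-Mani-Merge$^\infty$ with fixed $\ell\ge2$ and components of $H$ of size at most two;*

(iii) *CD-Mani-Merge$^\infty$ with fixed $\ell\ge1$ and complete bipartite $H$.*

*Proof.* We reduce from Clique using Lemma 4. The scheme contains the pairwise incompatible papers $V\cup E$. Each vertex cites its incident edges, and each edge cites a rigid paper of type $\{1\}$. Put $\rho_1=|E|-\mu$. The papers of $V\cup E$ can be merged with *partners* of type $\{1\}$, and we limit the number of such merges to $\kappa+\mu$.

- In (i), each paper of $V\cup E$ has type $\emptyset$ and a private partner, and $\beta=\kappa+\mu$.
- In (ii), each has type $\{2\}$ and a private partner. Each partner is cited by a private rigid paper of type $\{1\}$. Then $\mathrm{cost}_2$ is the number of merges, and we put $\rho_2=\kappa+\mu$.
- In (iii), the papers of $V\cup E$ have type $\emptyset$ and form one side of $H_0$. The other side consists of $\kappa+\mu$ partners.

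Let $V'$ and $E'$ be the merged vertices and edges, and let $C$ be the set of endpoints of $E'$. In all three cases,
$$\mathrm{cost}_1=|E\setminus E'|+|C\setminus V'|.$$

(⇒) Merging the vertices and edges of a $\kappa$-clique with partners gives $\mathrm{cost}_1=\rho_1$.

(⇐) If $\mathrm{cost}_1\le\rho_1$, then $|C\setminus V'|\le|E'|-\mu$. Hence $|E'|\ge\mu$ and $|C|\le|V'|+|E'|-\mu\le\kappa$. So $C$ is a $\kappa$-clique. ∎

**Theorem 8.** *For $d<1$ and fixed $\ell\ge1$, CD-Mani-Merge$^\infty$ is NP-hard on acyclic citation digraphs in each of the following cases:*

(i) *the components of $H$ are paths on at most three vertices;*

(ii) *the components of $H$ are cliques of size at most three;*

(iii) *$H$ is complete.*

*Proof.* **Cases (i) and (ii).** We reduce from Independent Set using Lemma 4. The gadget of $w\in V$ consists of $x_w,x'_w$ of type $\emptyset$, a paper $r_w$ of type $\{1\}$, and a rigid paper $s_w$ of type $\emptyset$. The graph $H_0$ contains the path $r_w-x_w-x'_w$, completed to a triangle in (ii). Every $x_w$ cites a common rigid paper of type $\{1\}$. The paper $x'_w$ cites $x_u$ for each neighbor $u$ of $w$, and $s_w$ cites $x'_w$. Put $\rho_1=|V|-\kappa$.

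(⇒) Let $S$ be an independent set of size $\kappa$. Merge $\{x_w,r_w\}$ for $w\in S$ and $\{x_w,x'_w\}$ for $w\notin S$. Only the latter parts count towards $\mathrm{cost}_1$.

(⇐) At least $\kappa$ gadgets contain no part that counts towards $\mathrm{cost}_1$. In such a gadget $1\in\lambda(x_w)$, because $x_w$ cites the common rigid paper. Also $1\notin\lambda(x'_w)$, because $s_w$ does not count. Since the part of $x'_w$ does not count either, $1\notin\lambda(x_u)$ for all neighbors $u$ of $w$. So these gadgets give an independent set.

**Case (iii).** We reduce directly from Vertex Cover, assuming $\kappa\le|V|-2$. Put $M=\kappa+1$ and $W=V\cup\{v_1,\dots,v_\ell\}$. Add the papers $E$, a paper $r$, and papers $w',w''$ for each $w\in V$.

- Every paper of $V\cup E\cup\{v_1\}$ cites $r$.
- Each $w\in V$ cites $w'$ and its incident edges, and $w''$ cites $w'$.
- There are $pM$ new papers citing only $v_1$, and $(q-p-1)M$ new papers citing only $r$.
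- Each $v_i$ with $i\ge2$ has one private citer.

The digraph is acyclic. The only cited papers of $W$ are the $v_i$. So a solution places them in distinct parts, all of which must reach the threshold.

Let the part of $v_1$ be $\{v_1\}\cup S$ with $S\subseteq V$. Let $\eta$ be the number of edges not covered by $S$, and let $\pi$ be the number of other parts that meet $V$. The part of $v_1$ has $n_F=pM$, $n_B=0$, and $n_R=(q-p-1)M+|S|+\eta+\pi$. It reaches the threshold exactly when
$$|S|+\eta+\pi\le\kappa+1 .$$

(⇒) Take a vertex cover $S$ of size at most $\kappa$, and merge $V\setminus S$ into one part. The inequality holds, and the singletons $v_2,\dots,v_\ell$ have index 1.

(⇐) We have $|S|\le\kappa+1<|V|$, so $\pi\ge1$ and $|S|+\eta\le\kappa$. Adding to $S$ one endpoint of each uncovered edge gives a vertex cover of size at most $\kappa$. ∎

For one target and no budget, components of size two remain tractable.

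**Theorem 9.** *For $d<1$ and $\ell=1$, CD-Mani-Merge$^\infty$ is polynomial-time solvable if $\delta_2(H)$ is bounded by a constant.*

*Proof.* Fix a seed with target part $T$. Also guess and settle a part that cites $T$ and is not cited by $T$. Every solution has such a part, and it ensures that the index of $T$ is defined. The index is then at least $d$ if and only if
$$f=(1+d)n_B+d\,n_R-(1-d)n_F\le0 .$$
We minimize $f$.

Call a paper outside $T$ a *reference* if a paper of $T$ cites it. Settle the blocks of size one. A block of two references lies in $X(T)$ whether or not it is merged, so we settle it unmerged. Each remaining block is either a *switch*, with exactly one reference, or *neutral*, with none.

For a switch $s$, let $x_s$ be its paper that is not a reference. If $S$ is the set of merged switches, then $X(T)=X_0\cup\{x_s:s\in S\}$ for a fixed set $X_0$.

For a set $P$ of papers, let $\chi_P(S)$ be 1 if a paper of $P$ cites a paper of $X(T)$, and 0 otherwise. Either $\chi_P\equiv1$, or $\chi_P$ equals $h_A(S)=\mathbf 1[S\cap A\ne\emptyset]$ for some set $A$ of switches. In both cases it is submodular.

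A part $P$ outside $X(T)\cup T$ contributes $2\chi_P-(1-d)$ to $f$ if it cites $T$, and $d\chi_P$ otherwise. So settled parts contribute submodular functions of $S$.

A switch $s$ contributes 0 if $s\in S$, and the contribution of $\{x_s\}$ otherwise. This is again submodular, because $\mathbf 1[s\notin S]$ is modular and
$$\mathbf 1[s\notin S]\,h_A(S)=h_{A\cup\{s\}}(S)-\mathbf 1[s\in S].$$

Merging a neutral block $\{x,x'\}$ changes neither $X(T)$ nor the contribution of any other part. For given $S$, we may therefore take the cheaper of its two options. Write $\chi=\chi_{\{x\}}$, $\chi'=\chi_{\{x'\}}$, and $\chi''=\chi_{\{x,x'\}}=\max(\chi,\chi')$. Checking the four values of $(\chi,\chi')$ gives the last column below.

| Papers citing $T$ | Unmerged | Merged | Minimum |
|---|---|---|---|
| neither | $d\chi+d\chi'$ | $d\chi''$ | $d\chi''$ |
| only $x$ | $2\chi+d\chi'-(1-d)$ | $2\chi''-(1-d)$ | $(2-d)\chi+d\chi''-(1-d)$ |
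| both | $2\chi+2\chi'-2(1-d)$ | $2\chi''-(1-d)$ | $(1-d)(\chi+\chi')+(1+d)\chi''-2(1-d)$ |

Each minimum is a constant plus a nonnegative combination of submodular functions. Hence the least value of $f$ for given $S$ is a submodular function of $S$, and it can be evaluated in polynomial time. Such a function can be minimized in polynomial time [5]. ∎

## 7. The Dichotomy

*Proof of Theorem 1.* Suppose $\delta_c$ is bounded on $\mathcal H$. If $c=1$, find a vertex cover $Z$ of $H$ of constant size. A complying partition is determined by its parts that meet $Z$, so we can try all complying partitions in polynomial time. The entries with $c>1$ are covered by Theorem 6(i) and (ii) for $d=1$, and by Theorem 9 for $d<1$.

Now suppose $\delta_c$ is unbounded, and apply Lemma 2. If $\mathcal H$ contains all complete graphs, all complete bipartite graphs, or all $nP_3$, then every problem in Table 1 is NP-hard. This follows from Theorems 2(i) and 4 for $d=1$, and from Theorems 7(iii), 8(i), and 8(iii) for $d<1$.

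Otherwise, $\mathcal H$ contains all disjoint unions of cliques of size at most $c+1$. Hardness then follows from the results below.

| Case | CD-Mani-Merge | CD-Mani-Merge$^\infty$ |
|---|---|---|
| $d<1$, $\ell=1$ | Theorem 7(i) | Theorem 8(ii) |
| $d<1$, fixed $\ell\ge2$ or $\ell$ in the input | Theorem 7(ii) | Theorem 7(ii) |
| $d=1$, $\ell=2$ | Theorem 3 | Theorem 2(ii) |
| $d=1$, fixed $\ell\ge3$ | Theorem 2(iii) | Theorem 2(iii) |
| $d=1$, $\ell$ in the input | Theorem 5 | Theorem 5 |

All these reductions produce acyclic citation digraphs. ∎

## 8. Concluding Remarks

Outside the case $d=\ell=1$, and assuming P ≠ NP, Theorem 1 identifies every hereditary restriction on compatibility that makes CD index manipulation by merging polynomial-time solvable. Apart from boundedly many exceptional papers, none of these restrictions permits a component of more than three papers.

Two questions remain.

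- Which hereditary classes are tractable for $d=\ell=1$? This case is NP-hard in general [10, Thm. 4]. By Theorem 6(iii) it is polynomial for disjoint copies of $P_3$, on which every $\delta_c$ is unbounded, so the answer has a different form.
- Our reductions for $d=1$ create mutual citations by merging. How does the classification change if the merged citation digraph must itself be acyclic?
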